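\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dE}{\dot E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diver}{{\rm div}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Av}{\mathop{\rm Av}\limits}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}

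\title{The time-fractional Mean Field Games system as the limit of a game among trapped agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the Mean Field Games system with Caputo derivatives of order $\alpha\in(0,1)$ in both equations from a game with $N$ players. The players alternate between controlled diffusion and heavy-tailed trapping on a time scale $\ep$. They start in equilibrium with the traps and interact while they are mobile. We work on the torus, with smooth data, a monotone regularizing coupling and bounded closed-loop controls. For nonlinear couplings, all Nash equilibria converge, with a rate, when $\ep\to0$ and $N\ep^{1-\alpha}\to\infty$. For pairwise couplings no relation between $N$ and $\ep$ is needed, and the rate changes at $\alpha=1/3$. If $\ep\le N^{-3}$, the mean square error on the controls is $O(1/N)$ for $\alpha>1/3$. For a nondegenerate kernel and for every Nash equilibrium, it is exactly of order $(\log N)/N$ for $\alpha=1/3$ and of order $N^{-\alpha/(1-2\alpha)}$ for $\alpha<1/3$.
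\end{abstract}
\begin{description}
\item[{\bf AMS subject classification}:] 91A16, 35R11, 49N80, 60K50.
\item[{\bf Keywords}:] Mean Field Games, Caputo derivative, subdiffusion, closed-loop Nash equilibria, rate of convergence.
\end{description}

\section{Introduction}
The subject of this paper is the system
\begin{equation}\label{eq:mfg}
\begin{cases}
\partial_{[t,T)}^\alpha u-\Delta u+H(x,Du)=f[m](x) &(x,t)\in\T^d\times(0,T),\\[3pt]
\partial_{(0,t]}^\alpha m-\Delta m-\diver(mH_p(x,Du))=0&(x,t)\in\T^d\times(0,T),\\[3pt]
u(x,T)=u_T(x),\quad m(x,0)=m_0(x),
\end{cases}
\end{equation}
where $\alpha\in(0,1)$ and the forward and backward Caputo derivatives are
\[
\partial_{(0,t]}^\alpha m=\frac{d}{dt}\int_0^t\frac{m(s)-m(0)}{\Gamma(1-\alpha)(t-s)^\alpha}\,ds,\qquad
\partial_{[t,T)}^\alpha u=-\frac{d}{dt}\int_t^T\frac{u(s)-u(T)}{\Gamma(1-\alpha)(s-t)^\alpha}\,ds .
\]
Tang \cite{q} obtained it as the optimality system of a control problem for the Fokker-Planck equation. Camilli, Duisembay and Tang \cite{cdt} approximated it by an L1 finite difference scheme.

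With first order time derivatives, \eqref{eq:mfg} is the system of Lasry and Lions \cite{ll}, which describes Nash equilibria of many players. It has not been clear whether there is a game behind \eqref{eq:mfg}. When the drift depends on time, as an optimal drift does, the law of a subdiffusive particle does not solve the Caputo equation in \eqref{eq:mfg}. It solves an equation in which a Riemann-Liouville derivative acts on the density before the drift does \cite{hpgh,hls}. The time-fractional Mean Field Games of Camilli and De Maio \cite{cdm} and of Tang and Camilli \cite{tc} use this other equation, and they are formulated directly for a continuum of players. More recently, mean field equations and linear-quadratic problems driven by subdiffusions have been studied by stochastic methods, see \cite{zc,teams} and the references therein. To our knowledge, no time-fractional system of this kind has been obtained as a limit of Nash equilibria.

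For ordinary diffusions, the convergence of closed-loop equilibria was proved with rates by Cardaliaguet, Delarue, Lasry and Lions \cite{cdll}, by means of the master equation. Lacker \cite{lacker} proved it without rates, by compactness. We refer to \cite{al,djete} for recent developments. These results do not apply to trapped agents, whose speed is unbounded and whose mobile fraction vanishes in the subdiffusive limit.

Our model is suggested by the scheme in \cite{cdt}. The L1 weights form a waiting time distribution, and the weight given to the initial density is the tail of this distribution. This is the renewal equation of a population which starts in equilibrium with its traps. We therefore consider $N$ players who are alternately mobile and trapped, as in the mobile-immobile model of \cite{sbmb}, and who start in such an equilibrium. The trapping times have tail $(1+t/\ep)^{-\alpha}$, and only the mobile players interact. The function $m$ in \eqref{eq:mfg} turns out to be the density of the \emph{mobile} players.

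We assume smooth data, a strictly convex Hamiltonian and a monotone regularizing coupling. The controls take values in a large ball and may depend on the past of all the players. Let $\cD_0$ be the mean square distance between the controls of a Nash equilibrium and the feedback $-H_p(x,Du)$ given by \eqref{eq:mfg}. We prove the following results.
\begin{itemize}
\item For a nonlinear coupling, $\cD_0\le C\big((N\ep^{1-\alpha})^{-1}+\ep^{2\alpha}\big)$, and the empirical distribution of the mobile players converges to $m$ (Theorem \ref{thm:A}). The number of mobile players is of order $N\ep^{1-\alpha}$.
\item For a pairwise coupling $f[m]=\int K(\cdot,y)m(dy)$, normalized by the expected number of mobile players, convergence holds as $N\to\infty$ and $\ep\to0$ in any manner (Theorem \ref{thm:B}). This includes regimes where a moving player is typically the only one moving.
\item For a pairwise coupling and $\alpha\le1/3$ the rate is anomalous, and no equilibrium does better (Theorem \ref{thm:lower}). In particular, if $\ep\le N^{-3}$, $N$ is large and $D_xK$ does not vanish identically on the support of $m_0\otimes m_0$, then every Nash equilibrium satisfies
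\begin{equation}\label{eq:rates}
\cD_0\le\frac CN\ \ (\alpha>\tfrac13),\qquad \cD_0\asymp\frac{\log N}{N}\ \ (\alpha=\tfrac13),\qquad \cD_0\asymp N^{-\frac{\alpha}{1-2\alpha}}\ \ (\alpha<\tfrac13).
\end{equation}
\end{itemize}
The threshold has a simple origin. A player who is mobile now will be mobile after a time $t$ with intensity $t^{\alpha-1}$. The force exerted on this player by another one depends on the overlap of their future activities. The second moment of the overlap is of order $\iint t^{\alpha-1}s^{\alpha-1}|t-s|^{\alpha-1}dt\,ds$, which is finite exactly when $\alpha>1/3$. Below this value, players gain by reacting to individual opponents who have moved recently.

The proofs do not use a master equation. From \cite{lacker} we take the idea of averaging over the deviating player, with Girsanov densities as weights, and we combine it with the duality argument of \cite{ll}. The main work is to obtain estimates which do not depend on the number of mobile players, and a matching lower bound.

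Section \ref{sec:game} describes the game and the estimates on the trapping process. Section \ref{sec:wp} deals with the well posedness of the limit system and the existence of Nash equilibria. Convergence is proved in Section \ref{sec:conv} and the lower bound in Section \ref{sec:lower}. We end with some comments on the assumptions.

\section{The $N$-player game}\label{sec:game}
Let $\cP$ be the set of probability measures on $\T^d$. We write $\|\cdot\|_l$ for the norm of $H^l(\T^d)$ and $\la\cdot,\cdot\ra$ for the duality pairing. We fix an integer $k>d/2+2$, so that $H^k\subset C^2$ and $\cP$ is compact in $H^{-k}$. Throughout the paper we assume:
\begin{itemize}
\item[(H1)] $H$ is smooth and superlinear in $p$, with $H_{pp}>0$ and $|H_x(x,p)|\le C(1+|p|)$.
\item[(H2)] $u_T$ is smooth and $m_0$ is a smooth probability density.
\item[(F1)] $f$ maps $\cP$ into $C^\infty(\T^d)$, and $\|f[m]-f[m']\|_l\le C_l\|m-m'\|_{-k}$ for every $l$.
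\item[(F2)] $\la f[m]-f[m'],m-m'\ra\ge0$ for $m,m'\in\cP$.
\end{itemize}
The Lagrangian $L(x,a)=\sup_p\{-a\cdot p-H(x,p)\}$ is then smooth, with $L_{aa}>0$. The coupling is called pairwise if moreover
\begin{itemize}
\item[(F3)] $f[m](x)=Km(x):=\int K(x,y)m(dy)$, with $K\in C^\infty(\T^d\times\T^d)$.
\end{itemize}
In this case (F2) gives, by density, $\la K\nu,\nu\ra\ge0$ for all $\nu\in H^{-k}$ with $\la1,\nu\ra=0$. Unless otherwise stated, the positive constants $c,C$ depend only on the data and on the bound $R$ for the controls. They never depend on the strategies.

For $\ep\in(0,1]$ we set
\[
\Lambda(t)=\frac{(t+\ep)^{1-\alpha}}{\Gamma(2-\alpha)},\qquad \kappa=\Lambda(0),\qquad n=-\Lambda'',\qquad Z=1+\frac{(T+1)^{1-\alpha}}{\Gamma(2-\alpha)}.
\]
A \emph{clock} is a right continuous process $\chi_t$, equal to $1$ when the player is mobile and to $0$ when it is trapped. The player first becomes mobile at a time $\sigma_0\ge0$, with $\Pp(\sigma_0\le t)=\min\{1,\Lambda(t)/Z\}$. Then it alternates between mobile periods and trapping periods, all independent. A mobile period is exponential with mean $\kappa/\Lambda'(0)=\ep/(1-\alpha)$. A trapping period $\tau$ satisfies
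\[
\Pp(\tau>t)=\Lambda'(t)/\Lambda'(0)=(1+t/\ep)^{-\alpha}.
\]
The measure $\kappa\delta_0+\Lambda'(t)dt$ is the stationary distribution of the residual trapping time. It has infinite mass, and we have kept a finite part of it which includes all the players released before $T$. The internal time of the player is
\[
E_t=\int_0^t\dE_s\,ds,\qquad \dE_t=\chi_t/\kappa .
\]
We write $\E^\circ$ for the expectation when $\sigma_0=0$, and we put
\[
\rho(t)=\rho_\ep(t)=\E^\circ\dE_t,\qquad \rho_0(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad w_\theta(t)=(t+\theta)^{\alpha-1},\qquad w=w_\ep,
\]
\[
\Theta_t=1+\dE_t+\int_0^tw(t-s)\,dE_s .
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:clock}
For all times in $[0,T]$ and all $\lambda\ge0$, we have
\begin{enumerate}
\item[(i)] $\kappa\rho+\Lambda'*\rho=1$, $\ cw\le\rho\le Cw$ and $\|\rho_\ep-\rho_0\|_{L^1(0,T)}\le C\ep^\alpha$.
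\item[(ii)] $\E\dE_t=1/Z$, and $\E[\dE_{t_1}\cdots\dE_{t_j}]=Z^{-1}\rho(t_2-t_1)\cdots\rho(t_j-t_{j-1})$ for $t_1<\dots<t_j$.
\item[(iii)] $\E^\circ[\dE_te^{\lambda E_t}]\le C_\lambda w(t)$ and $\E^\circ[\dE_tE_te^{\lambda E_t}]\le C_\lambda t^\alpha w(t)$.
\item[(iv)] $\E[e^{\lambda E_T}\Theta_t]\le C_\lambda$, $\ \E[e^{\lambda E_T}\Theta_t\Theta_{t'}]\le C_\lambda|t-t'|^{\alpha-1}$ and $\E[e^{\lambda E_T}\Theta_t^2]\le C_\lambda/\kappa$.
\item[(v)] The operator $S(t)=\E^\circ[\dE_te^{E_t\Delta}]$ satisfies $\|S(t)\varphi\|_{l+1}\le Ct^{\alpha/2-1}\|\varphi\|_l$. If $v$ and $g$ are continuous in $t$ and smooth in $x$, and $v=\rho*(\Delta v+g)$, then $v=S*g$.
\end{enumerate}
\end{lemma}

We now define the game, in the weak formulation. Let $N\ge2$. Under a reference probability $\Pp$, consider independent clocks $\chi^i$, initial positions $\xi^i$ with law $m_0$ and Brownian motions $B^i$, $1\le i\le N$. Set $X^i_t=\xi^i+\int_0^t(2\dE^i_s)^{1/2}dB^i_s\in\T^d$. A \emph{strategy} is a process with values in $\{|a|\le R\}$, progressively measurable for the filtration generated by all the $X^j$ and $\chi^j$. Given a profile $a=(a^1,\dots,a^N)$, the density of $\Pp^a$ with respect to $\Pp$ is the stochastic exponential of $\sum_i\int(\dE^i/2)^{1/2}a^i\cdot dB^i$. Under $\Pp^a$,
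\[
dX^i_t=a^i_t\,dE^i_t+(2\dE^i_t)^{1/2}dW^i_t ,
\]
where the $W^i$ are independent Brownian motions. Let $\cC$ be the $\sigma$-field generated by all the clocks and initial positions. Girsanov's theorem also applies in the filtration enlarged by $\cC$. Hence the $W^i$ are Brownian motions in that filtration too, and \emph{the restriction of $\Pp^a$ to $\cC$ does not depend on $a$}.

Player $i$ minimizes
\[
J^i(a)=\E^a\Big[\int_0^T\big(L(X^i_t,a^i_t)+F^i_t\big)dE^i_t+u_T(X^i_T)\Big].
\]
We introduce the random measures
\[
\mu^i_t=Z\dE^i_t\,\delta_{X^i_t},\qquad \bar\mu_t=\frac1N\sum_i\mu^i_t,\qquad \hat\mu_t=\frac{\sum_i\chi^i_t\delta_{X^i_t}}{\sum_i\chi^i_t},
\]
with $\hat\mu_t=m_0$ if nobody is mobile. We consider two forms of the interaction:
\[
\text{(A)}\quad F^i_t=f[\hat\mu_t](X^i_t),\qquad\qquad\text{(B)}\quad F^i_t=\frac1{N-1}\sum_{j\ne i}K\mu^j_t(X^i_t).
\]
Game (B) requires (F3). There, the sum of $K(X^i_t,X^j_t)$ over the mobile opponents is divided by their expected number $(N-1)\kappa/Z$. For $\eta\ge0$, a profile $a$ is an \emph{$\eta$-Nash equilibrium} if $J^i(a)\le J^i(b,a^{-i})+\eta$ for every $i$ and every strategy $b$. The constants $c,C$ do not depend on $N$, $\ep$ or $\eta$.

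The rate for game (B) is expressed through $I(\theta)=\int_0^T(t+\theta)^{3\alpha-2}dt$. Since $\int_0^tw_\theta(s)(t-s)^{\alpha-1}ds\le C(t+\theta)^{2\alpha-1}$, we have
\begin{equation}\label{eq:triple}
\int_0^T\!\!\int_0^Tw_\theta(t)w_\theta(s)|t-s|^{\alpha-1}ds\,dt\le CI(\theta).
\end{equation}
Let $\delta_N=N^{-1/(1-2\alpha)}$ if $\alpha\le1/3$, and $\delta_N=0$ otherwise. From now on we set $\theta=\ep+\delta_N$ and
\begin{equation}\label{eq:r}
r=\frac{I(\theta)}N\asymp
\begin{cases}
N^{-1}&\alpha>1/3,\\
N^{-1}\log\big(2+\min\{N,\ep^{-1}\}\big)&\alpha=1/3,\\
\min\{N^{-1}\ep^{3\alpha-1},\,N^{-\alpha/(1-2\alpha)}\}&\alpha<1/3.
\end{cases}
\end{equation}
In particular $c/N\le r\le C$, and $r\to0$ as $N\to\infty$, uniformly in $\ep$. For a cut-off $\delta\ge0$ we write $q_\delta=I(\ep+\delta)/N$. Note that $w(t)\le2w_{\ep+\delta}(t)$ for $t\ge\delta$.

\begin{lemma}\label{lem:cut}
For every $\lambda\in(0,1]$ there is $\delta\in[0,\theta]$ such that $\delta^\alpha\le C\lambda r$ and $q_\delta\le C_\lambda r$.
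\end{lemma}
\begin{proof}
If $\delta_N\le\ep$ take $\delta=0$. Otherwise take $\delta=\lambda^{1/\alpha}\delta_N$, and observe that $\delta_N^\alpha=\delta_N^{3\alpha-1}/N\le Cr$. In both cases $\ep+\delta\ge\lambda^{1/\alpha}\theta/2$, which gives the bound on $q_\delta$.
\end{proof}

\section{Well posedness}\label{sec:wp}
\subsection{The mean field system}
We consider \eqref{eq:mfg} in integrated form, as the case $\ep=0$ of the family
\begin{equation}\label{eq:int}
\begin{aligned}
u(t)&=u_T+\int_t^T\rho_\ep(s-t)\,\mathsf p(s)\,ds,&\quad \mathsf p&=\Delta u-H(x,Du)+f[m],\\
m(t)&=m_0+\int_0^t\rho_\ep(t-s)\,\mathsf q(s)\,ds,&\quad \mathsf q&=\Delta m+\diver(mH_p(x,Du)).
\end{aligned}
\end{equation}
A solution is a pair $u,m\in C([0,T];C^\infty(\T^d))$ with $m(t)\in\cP$. We extend $u$ by $u_T$ for $t>T$ and $m$ by $m_0$ for $t<0$. For $\ep>0$, Lemma \ref{lem:clock}(i) shows that \eqref{eq:int} is equivalent to $\bar\partial_\ep u=\mathsf p$ and $\partial_\ep m=\mathsf q$ with these data, where
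\begin{align*}
\bar\partial_\ep u&=-\kappa\,\partial_tu+\int_0^\infty\big(u(t)-u(t+\tau)\big)n(\tau)\,d\tau,\\
\partial_\ep m&=\kappa\,\partial_tm+\int_0^\infty\big(m(t)-m(t-\tau)\big)n(\tau)\,d\tau .
\end{align*}

\begin{proposition}\label{prop:mf}
For every $\ep\in[0,1]$, system \eqref{eq:int} has a unique solution $(u^\ep,m^\ep)$. For every $l$, it is bounded in $C([0,T];H^l)$ uniformly in $\ep$, and
\[
\sup_{0\le t\le T}\big(\|u^\ep(t)-u^0(t)\|_l+\|m^\ep(t)-m^0(t)\|_l\big)\le C_l\,\ep^\alpha .
\]
\end{proposition}
\begin{proof}
Below, Gronwall's lemma means its version for weakly singular kernels \cite[Lemma 7.1.1]{henry}.

\emph{Existence for $\ep>0$.} The two equations are parabolic, with bounded memory terms, and they satisfy the maximum principle because $n>0$. Given $m\in C([0,T];\cP)$, the first one has a local smooth solution by contraction. We differentiate it in $x$ and compare with functions of $t$ alone. By (H1) and (F1),
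\[
\|Du(t)\|_\infty\le C+C\int_t^T\rho(s-t)\big(1+\|Du(s)\|_\infty\big)ds .
\]
Hence $Du$ is bounded uniformly in $\ep$ and $m$. The standard composition estimate then gives $\|H(\cdot,Du)\|_l\le C_l(1+\|u\|_{l+1})$. By Lemma \ref{lem:clock}(v),
\[
u(t)=u_T+\int_t^TS(s-t)\big(\Delta u_T-H(\cdot,Du)+f[m]\big)ds ,
\]
and Gronwall's lemma bounds $u$ in every $H^l$. Thus $u$ is global. The second equation is linear, and its solution $\tilde m$ takes values in $\cP$. The identity $\tilde m=m_0+S*(\Delta m_0+\diver(\tilde mH_p))$ bounds it in every $H^l$. All these bounds are independent of $\ep$ and $m$. For fixed $\ep$, the map $m\mapsto\tilde m$ is continuous and its values are uniformly Lipschitz in time. Schauder's theorem gives a fixed point.

\emph{Stability.} Let $(u,m)$ be a solution for $\ep>0$ and let $(u',m')$ be a solution for $\ep'\in[0,1]$. Put $v=u-u'$, $z=m-m'$ and $\omega=\|\rho_\ep-\rho_{\ep'}\|_{L^1(0,T)}$. In this step the constants depend on the norms of the two solutions. We have
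\[
v(t)=\int_t^T\rho_\ep(s-t)(\mathsf p-\mathsf p')\,ds+r_1,\qquad z=\rho_\ep*(\mathsf q-\mathsf q')+r_2,
\]
where $\|r_1\|_l+\|r_2\|_l\le C_l\omega$ for all $l$. Fubini's theorem yields
\[
\int_0^T\big(\la\mathsf p-\mathsf p',z\ra-\la v,\mathsf q-\mathsf q'\ra\big)dt=\int_0^T\big(\la\mathsf p-\mathsf p',r_2\ra-\la r_1,\mathsf q-\mathsf q'\ra\big)dt .
\]
The left side is the expression in the uniqueness proof of \cite{ll}. By (F2) and the convexity of $H$, it is at least $c\iint m|Dv|^2$. On the right side we move derivatives onto $r_1$ and $r_2$, and we get
\begin{equation}\label{eq:LL}
\iint m|Dv|^2\le C\omega\int_0^T(\|v\|_1+\|z\|_0)\,dt .
\end{equation}
Next we apply Lemma \ref{lem:clock}(v) to $v-r_1$ and $z-r_2$. For $l\ge0$,
\begin{equation}\label{eq:volt}
\begin{aligned}
\|v(t)\|_{l+1}&\le C_l\omega+C_l\int_t^T(s-t)^{\frac\alpha2-1}\big(\|v\|_{l+1}+\|z\|_0\big)ds,\\
\|z(t)\|_l&\le C_l\omega+C_l\int_0^t(t-s)^{\frac\alpha2-1}\big(\|z\|_l+\|mDv\|_l\big)ds .
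\end{aligned}
\end{equation}
Take $l=0$ and let $y=\|v\|_1+\|z\|_0$. Gronwall's lemma and Young's inequality give $\|y\|_{L^2(0,T)}\le C\omega+C(\iint m|Dv|^2)^{1/2}$. By \eqref{eq:LL}, $\|y\|_{L^2(0,T)}\le C\omega$. We also have $y(t)\le C\omega+C\int_0^T|t-s|^{\alpha/2-1}y(s)ds$. The part of this integral with $|t-s|$ small can be absorbed, so $\sup y\le C\omega$. Then \eqref{eq:volt} gives $\sup_t(\|v\|_l+\|z\|_l)\le C_l\omega$ for every $l$.

Taking $\ep'=\ep$, we obtain uniqueness for $\ep>0$. By Lemma \ref{lem:clock}(i), the family $(u^\ep,m^\ep)$ is Cauchy as $\ep\to0$, and its limit solves \eqref{eq:int} for $\ep=0$. Taking $\ep'=0$, we see that any solution for $\ep=0$ equals this limit, and we obtain the rate.
\end{proof}

We set $\beta^\ep(t,x)=-H_p(x,Du^\ep(x,t))$. \emph{From now on we fix a bound $R\ge1+\sup_{\ep\in[0,1]}\|\beta^\ep\|_\infty$.} Thus the constraint on the controls is not active in the limit problem.

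\subsection{Existence of Nash equilibria}
\begin{proposition}\label{prop:nash}
For all $N\ge2$ and $\ep\in(0,1]$, games (A) and (B) have a Nash equilibrium.
\end{proposition}
\begin{proof}
In this proof the constants depend on $N$ and $\ep$. Let $y^j_t$ record whether player $j$ is mobile, not yet released, or trapped, and in the last case since when. Then $y_t=(y^1_t,\dots,y^N_t)$ is a Markov jump process with bounded rates on $[0,T]$. Let $\mathcal Q_t$ be its generator and let $\mathsf M(y)$ be the set of the mobile players. Let $\hat a(x,p)$ be the minimizer of $a\cdot p+L(x,a)$ over $|a|\le R$, which is a Lipschitz function. For $x\in(\T^d)^N$ we consider the system
\[
-\partial_tv^i-\frac1\kappa\sum_{j\in\mathsf M(y)}\big(\Delta_jv^i+a^j\cdot D_jv^i\big)-\mathcal Q_tv^i=\frac{1_{i\in\mathsf M(y)}}\kappa\big(L(x^i,a^i)+F^i(x,y)\big),
\]
with $a^j=\hat a(x^j,D_jv^j)$ and $v^i(T,x,y)=u_T(x^i)$. For each $y$, we write it in Duhamel form with the heat semigroup in the variables $x^j$, $j\in\mathsf M(y)$. We work with Borel functions which are bounded and continuous in $x$, together with their derivatives $D_j$ for $j\in\mathsf M(y)$. The remaining terms involve only these quantities. They are locally Lipschitz in them and have linear growth. The semigroup gains each derivative $D_j$, $j\in\mathsf M(y)$, at the cost $Ct^{-1/2}$. So contraction and Gronwall's lemma give a solution on $[0,T]$.

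Let the players use the feedbacks $a^j$, except player $i$, who uses a strategy $b$. We mollify $v^i$ in $x$, apply It\^o's formula and pass to the limit by dominated convergence. This gives
\[
J^i(b,a^{-i})-\E v^i(0,X_0,y_0)=\E^{(b,a^{-i})}\int_0^T\big(L(X^i,b)-L(X^i,a^i)+(b-a^i)\cdot D_iv^i\big)dE^i .
\]
The right side is nonnegative and vanishes for $b=a^i$.
\end{proof}

\section{Convergence}\label{sec:conv}
We fix $\ep\in(0,1]$ and write $u$, $m_t$, $\beta$ for $u^\ep$, $m^\ep(t)$, $\beta^\ep$; at $t=0$ this agrees with the notation $m_0$. Given a profile $a$, we write $\E$ for $\E^a$ and set
\[
g^i_t=a^i_t-\beta(t,X^i_t),\qquad \cD^i=\E\int_0^T|g^i_t|^2dE^i_t,\qquad \cD=\frac1N\sum_i\cD^i .
\]
Let $\cD_0$ be defined as $\cD$, with $\beta^0$ in place of $\beta^\ep$. Since $\E E^i_T=T/Z$, Proposition \ref{prop:mf} gives
\begin{equation}\label{eq:D0}
|\sqrt{\cD_0}-\sqrt{\cD}|\le C\ep^\alpha .
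\end{equation}

\subsection{Two basic identities}
Let $\sigma^j_t=\inf\{s\ge t:\chi^j_s=1\}$. For the computations we use the filtration generated by the $\xi^j$, $B^j$ and $\sigma^j$. It is larger than that of the players, since it reveals the length of a trapping period at its beginning. Let $\pi^j$ be the point measure of the pairs (starting time, length) of the trapping periods of player $j$ after $\sigma^j_0$. Under any $\Pp^a$ its compensator is $dE^j_s\,n(\tau)d\tau$, and we denote the compensated measure by $\tilde\pi^j$.

Let $v$ be bounded on $\T^d\times[0,\infty)$, and of class $C^2$ in $x$ and $C^1$ in time on $[0,t]$. We apply It\^o's formula on each mobile period and add the jumps of $\sigma^j$. Omitting the index $j$, and writing the time variable first, we get
\begin{equation}\label{eq:ito}
\begin{aligned}
v(\sigma_t,X_t)={}&v(\sigma_0,\xi)+\int_0^t(-\bar\partial_\ep v+\Delta v+a_s\cdot Dv)(s,X_s)\,dE_s\\
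&+\int_0^t(2\dE_s)^{1/2}Dv\cdot dW_s+\int_0^t\!\!\int_0^\infty\big(v(s+\tau,X_s)-v(s,X_s)\big)\tilde\pi(ds,d\tau).
\end{aligned}
\end{equation}
The choice $v=u$, $t=T$ gives the first identity: for every profile,
\begin{equation}\label{eq:cost}
J^i(a)=V+\E\int_0^T\ell(t,X^i_t,a^i_t)\,dE^i_t+\E\int_0^T\big(F^i_t-f[m_t](X^i_t)\big)dE^i_t .
\end{equation}
Here $V=\E u(\sigma^i_0,\xi^i)$ does not depend on $a$ or $i$, and $\ell(t,x,a)=L(x,a)+a\cdot Du+H(x,Du)$. For $|a|\le R$ we have $c|a-\beta|^2\le\ell\le C|a-\beta|^2$.

The second identity is a decomposition of $\mu^j_t$. A square integrable random variable is said to be \emph{of type $j$} (under $\Pp^a$) if it has the form
\[
Y_0+\int_0^T\psi_s\cdot dW^j_s+\int_0^T\!\!\int_0^\infty\psi'_s(\tau)\,\tilde\pi^j(ds,d\tau),
\]
where $Y_0$ is a centered function of $(\xi^j,\sigma^j_0)$ and $\psi,\psi'$ are square integrable and predictable. The integrands may depend on all the players. A variable with values in a Hilbert space is of type $j$ if all its coordinates are. The variables of type $j$ form a closed subspace of $L^2$. By the representation theorem for marked point processes \cite[Chapter VIII]{bremaud}, this subspace contains the centered functions of $\xi^j$ and $(\chi^j_t)_{t\le T}$. We will use the following property.
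\begin{itemize}
\item[(O)] Variables of distinct types $j,l$ are centered and uncorrelated. If $i\notin\{j,l\}$, the same holds conditionally on $\chi^i$.
\end{itemize}
Indeed, the driving martingales have zero brackets with one another, and those with $j\ne i$ remain martingales when $\chi^i$ is added to the filtration.

For smooth $\varphi$ and $t\le T$, let $v(s)=P_{s,t}\varphi$ be the solution of
\[
\bar\partial_\ep v-\Delta v-\beta\cdot Dv=0\ \text{ for }s<t,\qquad v(t)=\varphi/\kappa,\qquad v(s)=0\ \text{ for }s>t .
\]
We define $A^j_t$ and $M^j_t$ by
\begin{equation}\label{eq:dec}
\la\varphi,A^j_t\ra=Z\int_0^tg^j_s\cdot DP_{s,t}\varphi(X^j_s)\,dE^j_s,\qquad \mu^j_t=m_t+A^j_t+M^j_t .
\end{equation}
When player $i$ deviates from $a^i$ to a strategy $b^i$, we write $\Q^i=\Pp^{(b^i,a^{-i})}$ and denote by $\zeta^i_t$ the density process of $\Q^i$ with respect to $\Pp^a$. It is the stochastic exponential of $\int(\dE^i/2)^{1/2}(b^i-a^i)\cdot dW^i$. Hence
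\begin{equation}\label{eq:zeta}
\E[\zeta^i_t\,|\,\cC]=1,\qquad \E[(\zeta^i_t)^2\,|\,\cC]\le e^{2R^2E^i_T}.
\end{equation}
Let $\tilde A^i_t$ be defined as $A^i_t$, with $b^i$ in place of $a^i$, and set $\tilde M^i_t=\zeta^i_t(\mu^i_t-\tilde A^i_t)-m_t$.

\begin{lemma}\label{lem:dec}
For every profile and all deviations, we have
\begin{enumerate}
\item[(i)] $\|P_{s,t}\varphi\|_k\le Cw(t-s)\|\varphi\|_k$ and $\|P_{s,t}\varphi-\rho(t-s)\varphi\|_k\le C(t-s)^\alpha w(t-s)\|\varphi\|_{k+2}$. Moreover $P_{s,t}1$ is constant in $x$.
\item[(ii)] $\|A^j_t\|_{-k}\le C\int_0^tw(t-s)|g^j_s|\,dE^j_s$ and $\|\mu^j_t\|_{-k}+\|A^j_t\|_{-k}+\|M^j_t\|_{-k}\le C\Theta^j_t$. Moreover $M^j_t$ is of type $j$.
\item[(iii)] $\|\tilde M^i_t\|_{-k}\le C(1+\zeta^i_t)\Theta^i_t$, and $\tilde M^i_t$ is of type $i$ under $\Pp^a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v(s)=P_{s,t}\varphi$, so that $v(\sigma_t,X_t)=\dE_t\varphi(X_t)$. By \eqref{eq:ito}, $P_{s,t}\varphi(x)$ is the expectation of $\dE_t\varphi(X_t)$ for a player who is mobile at $x$ at time $s$ and uses $\beta$. Given the clock, the expectation $\psi(s,x)$ of $\varphi(X_t)$ solves $-\partial_s\psi=\dE_s(\Delta\psi+\beta\cdot D\psi)$. Since $\beta$ is bounded in every $C^l$, the energy estimate gives $\|\psi(s)\|_l\le e^{C_l(E_t-E_s)}\|\varphi\|_l$. By the equation, $\|\psi(s)-\varphi\|_k\le C(E_t-E_s)e^{C(E_t-E_s)}\|\varphi\|_{k+2}$. Now (i) follows from Lemma \ref{lem:clock}(iii). The bounds in (ii) and (iii) follow from (i) and $|g^j|\le2R$.

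We multiply $\partial_\ep m=\mathsf q$ by $v$, integrate over $\T^d\times(0,t)$ and use the equation for $v$. The memory terms cancel by Fubini's theorem, except for the one containing the initial datum. Thus
\[
\la\varphi,m_t\ra=\kappa\la v(0),m_0\ra+\int_0^t\Lambda'(s)\la v(s),m_0\ra\,ds=Z\,\E v(\sigma_0,\xi).
\]
Together with \eqref{eq:ito}, this shows that $\la\varphi,M^j_t\ra$ is of type $j$.

Apply this to the profile $(b^i,a^{-i})$. Then $\la\varphi,\mu^i_t-\tilde A^i_t\ra$ is the final value of a bounded $\Q^i$-martingale $Y$. It starts at $Zv(\sigma^i_0,\xi^i)$ and is driven by $\tilde\pi^i$ and by the $\Q^i$-Brownian motion of player $i$. By the product rule, $\zeta^iY$ is a square integrable $\Pp^a$-martingale with the same initial value, driven by $\tilde\pi^i$ and $W^i$. This proves (iii).
\end{proof}

We also need an elementary estimate. Let $\omega\ge0$ be a deterministic weight and let $U=N^{-1}\sum_j\int\omega\,dE^j$. Then
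\begin{equation}\label{eq:trick}
\E\Big(\frac1N\sum_j\int\omega|g^j|\,dE^j\Big)^2\le2\,\E U\cdot\frac1N\sum_j\E\int\omega|g^j|^2dE^j+16R^2\,{\rm Var}\,U .
\end{equation}
On $\{U\le2\E U\}$ this follows from the Cauchy-Schwarz inequality. On the complement, the quantity in parentheses is at most $2RU\le4R(U-\E U)$.

\subsection{Nonlinear couplings}
\begin{theorem}\label{thm:A}
Assume (H1), (H2), (F1) and (F2). Every $\eta$-Nash equilibrium of game (A) satisfies
\[
\cD_0+\E\int_0^T\|\hat\mu_t-m^0(t)\|_{-k}^2\,dt\le C\Big(\eta+\frac1{N\ep^{1-\alpha}}+\ep^{2\alpha}\Big).
\]
\end{theorem}
\begin{proof}
We use the deviations $b^i_t=\beta(t,X^i_t)$, for which $\ell=0$ and $\tilde A^i=0$. We insert \eqref{eq:cost} in the Nash inequality, pass from $\Q^i$ to $\Pp^a$, and average over $i$. This gives
\[
c\cD+\E\int_0^T\Big\la f[\hat\mu_t]-f[m_t],\ \bar\mu_t-m_t-\frac1N\sum_i\tilde M^i_t\Big\ra dt\le Z\eta .
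\]
We have $\bar\mu_t=\vartheta_t\hat\mu_t$, where $\vartheta_t=\frac ZN\sum_i\dE^i_t$ has mean $1$. Put
\[
G_t=|\vartheta_t-1|+\Big\|\frac1N\sum_iM^i_t\Big\|_{-k}+\Big\|\frac1N\sum_i\tilde M^i_t\Big\|_{-k}.
\]
By (O), \eqref{eq:zeta} and Lemma \ref{lem:clock}(iv), $\E G_t^2\le C/(N\kappa)$. Since $\bar\mu_t-m_t=(\hat\mu_t-m_t)+(\vartheta_t-1)\hat\mu_t$, assumptions (F1) and (F2) yield
\[
\cD\le C\eta+C\,\E\int_0^T\|\hat\mu_t-m_t\|_{-k}\,G_t\,dt .
\]
On the other hand, $\|\hat\mu_t-m_t\|_{-k}\le CG_t+N^{-1}\sum_j\|A^j_t\|_{-k}$. We apply \eqref{eq:trick} with $\omega(s)=w(t-s)1_{s<t}$, for which ${\rm Var}\,U\le C/(N\kappa)$. After integration in $t$,
\[
\E\int_0^T\|\hat\mu_t-m_t\|^2_{-k}\,dt\le C\cD+\frac C{N\kappa}.
\]
The last two inequalities imply $\cD\le C\eta+C/(N\kappa)$. We conclude by \eqref{eq:D0} and Proposition \ref{prop:mf}.
\end{proof}

\begin{remark}
In game (A), some condition on the number of mobile players is needed. Given that player $i$ is mobile, another one is mobile with probability at most $N\kappa/Z$. Hence $J^i$ is within $CN\kappa$ of the cost with $F^i_t=f[\delta_{X^i_t}](X^i_t)$, and the interaction disappears as $N\kappa\to0$.
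\end{remark}

\subsection{Pairwise couplings}
In game (B) we want estimates which do not involve $N\kappa$. The variance of $\mu^j_t$ is of order $1/\kappa$, so we must integrate in time before taking squares. We also have to treat very short time lags separately.

Given $\delta\ge0$, we split $A^j_t=A^{j,\rm n}_t+A^{j,\rm f}_t$. The near part is the contribution of $s>t-\delta$ to the integral in \eqref{eq:dec}, and the far part is the rest. We split $\tilde A^i_t$ in the same way. Each part vanishes on constants and is bounded by $C\Theta^j_t$. The near part is also bounded by $C\int_{(t-\delta)^+}^tw(t-s)dE^j_s$, a function of $\chi^j$ with mean at most $C\delta^\alpha$. By the independence of the clocks and \eqref{eq:zeta}, for $i\ne j$,
\begin{equation}\label{eq:near}
\E\big[\|A^{j,\rm n}_t\|_{-k}\,(1+\zeta^i_t)\Theta^i_t\big]\le C\delta^\alpha .
\end{equation}

\begin{lemma}\label{lem:force}
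Fix a profile and a player $i$. For $j\ne i$, let $Y^j_t\in H^{-k}$ be of type $j$, with $\|Y^j_t\|_{-k}\le z^j_t\Theta^j_t$ and $\E[(z^j_t)^2|\cC]\le Ce^{CE^j_T}$. Set
\[
\Phi^j_s=\int_{(s+\delta)\wedge T}^TP_{s,t}KY^j_t\,dt,\qquad \bar\Phi_s=\frac1{N-1}\sum_{j\ne i}\Phi^j_s .
\]
Then
\[
\E\big[\dE^i_s\|\bar\Phi_s\|_k^2\big]\le Cq_\delta,\qquad \Big|\frac1{N-1}\sum_{j\ne i}\E\int_0^T\la KY^j_t,A^{i,\rm f}_t\ra\,dt\Big|\le C\sqrt{q_\delta\cD^i}.
\]
The same holds with the transposed kernel in place of $K$.
\end{lemma}
\begin{proof}
Each $\Phi^j_s$ is of type $j$. By (O),
\begin{equation}\label{eq:orth}
\E\big[\dE^i_s\|\bar\Phi_s\|_k^2\big]=\frac1{(N-1)^2}\sum_{j\ne i}\E\big[\dE^i_s\|\Phi^j_s\|_k^2\big].
\end{equation}
We use Lemma \ref{lem:dec}(i) and condition on $\cC$. Each term of the sum is at most
\[
C\,\E\dE^i_s\int_s^T\!\!\int_s^Tw_{\ep+\delta}(t-s)\,w_{\ep+\delta}(t'-s)\,\E\big[e^{CE^j_T}\Theta^j_t\Theta^j_{t'}\big]dt\,dt'\le CI(\ep+\delta),
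\]
by Lemma \ref{lem:clock}(iv) and \eqref{eq:triple}. This is the first estimate. By Fubini's theorem, the second expression is the absolute value of $Z\,\E\int_0^Tg^i_s\cdot D\bar\Phi_s(X^i_s)\,dE^i_s$. It remains to use the Cauchy-Schwarz inequality and $H^k\subset C^1$.
\end{proof}

We denote by $\Av_i$ and $\Av_{i\ne j}$ the averages over the players and over the ordered pairs of distinct players. The next proposition is used for both the upper and the lower bound.

\begin{proposition}\label{prop:fund}
Let $a$ be an $\eta$-Nash equilibrium of game (B), and let $b^i_t=\beta(t,X^i_t)+h^i_t$ be arbitrary strategies. For every $\lambda\in(0,1]$,
\begin{equation}\label{eq:fund}
\begin{aligned}
c\cD\le{}&Z\eta+C\lambda r+C_\lambda\sqrt{r\cD}+C\Av_i\E^{\Q^i}\!\int_0^T|h^i_t|^2dE^i_t\\
&+\Av_{i\ne j}\E^{\Q^i}\!\int_0^T\la K(A^j_t+M^j_t),\tilde A^i_t\ra\,dt .
\end{aligned}
\end{equation}
\end{proposition}
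\begin{proof}
In game (B), $Z$ times the last term of \eqref{eq:cost} is the average over $j\ne i$ of $\E\int_0^T\la K(\mu^j_t-m_t),\mu^i_t\ra dt$. By the definition of $\tilde M^i$,
\[
\E^{\Q^i}\la K(\mu^j_t-m_t),\mu^i_t\ra=\E\la K(\mu^j_t-m_t),m_t+\tilde M^i_t\ra+\E^{\Q^i}\la K(\mu^j_t-m_t),\tilde A^i_t\ra .
\]
Put $Y^i_t=M^i_t-\tilde M^i_t$, which is of type $i$. Averaging the Nash inequalities, we obtain \eqref{eq:fund} with $C\lambda r+C_\lambda\sqrt{r\cD}$ replaced by $-\cR$, where
\[
\cR=\Av_{i\ne j}\E\int_0^T\la K(A^j_t+M^j_t),A^i_t+Y^i_t\ra\,dt .
\]
We now bound $\cR$ from below. By \eqref{eq:near}, replacing $A^i$ and $A^j$ by their far parts changes $\cR$ by at most $C\delta^\alpha$. Four terms remain. The term $\E\la KM^j_t,Y^i_t\ra$ vanishes by (O). The terms with $\la KM^j_t,A^{i,\rm f}_t\ra$ and $\la KA^{j,\rm f}_t,Y^i_t\ra$ are bounded by $C\sqrt{q_\delta\cD}$, by Lemma \ref{lem:force}.

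For the last term, we use the monotonicity of $K$ on $\sum_iA^{i,\rm f}_t$, which vanishes on constants. It gives
\[
\Av_{i\ne j}\la KA^{j,\rm f}_t,A^{i,\rm f}_t\ra\ge-\frac CN\Av_i\|A^{i,\rm f}_t\|_{-k}^2 .
\]
The mobile periods are exponential and $g^i$ is adapted. Hence $\E[|g^i_s|\dE^i_s\dE^i_{s'}]=\rho(s'-s)\,\E[|g^i_s|\dE^i_s]$ for $s<s'$. We expand the square, bound $|g^i_{s'}|$ by $2R$ and use \eqref{eq:triple}:
\begin{align*}
\E\int_0^T\|A^{i,\rm f}_t\|_{-k}^2dt&\le C\iiint_{0<s<s'<t<T}w_{\ep+\delta}(t-s)\,w_{\ep+\delta}(t-s')\,\rho(s'-s)\,\E[|g^i_s|\dE^i_s]\\
&\le CI(\ep+\delta)\sqrt{\cD^i}.
\end{align*}
Altogether, $-\cR\le C\delta^\alpha+C(\sqrt{q_\delta}+q_\delta)\sqrt{\cD}$. We choose $\delta$ as in Lemma \ref{lem:cut} and recall that $r\le C$.
\end{proof}

\begin{theorem}\label{thm:B}
Assume (H1), (H2), (F2) and (F3). Let $N\ge2$ and $\ep\in(0,1]$ be arbitrary, and let $r$ be given by \eqref{eq:r}.
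\begin{enumerate}
\item[(i)] Every $\eta$-Nash equilibrium of game (B) satisfies $\cD\le C(\eta+r)$. Moreover, for every deterministic $\varphi$ with $\sup_t\|\varphi_t\|_k\le1$,
\[
\cD_0+\E\Big|\int_0^T\la\varphi_t,\bar\mu_t-m^0(t)\ra\,dt\Big|^2\le C(\eta+r+\ep^{2\alpha}).
\]
\item[(ii)] Conversely, the profile $a^i_t=\beta^\ep(t,X^i_t)$ is a $Cr$-Nash equilibrium, and the profile $a^i_t=\beta^0(t,X^i_t)$ is a $C(r+\ep^\alpha)$-Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $h^i=0$ and $\lambda=1$ in \eqref{eq:fund}. The last two terms vanish, so $\cD\le C(\eta+r)$. The bound on $\cD_0$ follows from \eqref{eq:D0}. Next, $\bar\mu_t-m_t=N^{-1}\sum_j(A^j_t+M^j_t)$. By (O) and Lemma \ref{lem:clock}(iv), the contribution of the $M^j$ has second moment at most $CN^{-1}\iint|t-t'|^{\alpha-1}\le Cr$. The contribution of the $A^j$ is bounded by $CN^{-1}\sum_j\int_0^T|g^j|dE^j$. By \eqref{eq:trick} with $\omega=1$, its second moment is at most $C(\cD+1/N)$. Proposition \ref{prop:mf} allows us to replace $m_t$ by $m^0(t)$.

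(ii) Let all the players but $i$ use $\beta^\ep$. Then $A^j=0$ for $j\ne i$. By \eqref{eq:cost} and (O),
\[
Z(J^i-V)=Z\,\E\int_0^T\ell\,dE^i+\frac1{N-1}\sum_{j\ne i}\E\int_0^T\la KM^j_t,A^i_t\ra\,dt .
\]
This is zero if player $i$ also uses $\beta^\ep$. In general it is at least $c\cD^i-C\delta^\alpha-C\sqrt{q_\delta\cD^i}\ge-Cr$, by \eqref{eq:near} and Lemmas \ref{lem:force} and \ref{lem:cut}. A player $j$ who uses $\beta^0$ has $|g^j|\le C\ep^\alpha$ and $\|A^j_t\|_{-k}\le C\ep^\alpha\Theta^j_t$. Hence, for $\beta^0$, both conclusions hold up to an error $C\ep^\alpha$.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}
In this section we show that, for $\alpha\le1/3$, the rate $r$ is attained by every equilibrium of game (B). The quantity $Nr=I(\theta)$ is then large as soon as $N$ is large and $\ep$ is small.

\begin{theorem}\label{thm:lower}
Assume (H1), (H2), (F2) and (F3). Let $\alpha\le1/3$ and suppose that
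\begin{equation}\label{eq:nondeg}
\gamma_0:=\iint|D_xK(x,y)|^2m_0(x)m_0(y)\,dx\,dy>0 .
\end{equation}
There are constants $c,I_0>0$ such that, if $Nr\ge I_0$, every $\eta$-Nash equilibrium of game (B) satisfies $\cD+\eta\ge cr$.
\end{theorem}
\begin{proof}
We construct a deviation in which a player moves against the force produced by the recent activity of the others. It is used only at small times, when all the players are near their initial positions whatever their strategies are. Let $s_0<\min\{1,T/3\}$ and $\gamma<1$ be positive parameters. Until they are fixed, the constants do not depend on them, except for those written $C(s_0)$. We write $I=I(\theta)=Nr$.

Let $\nu^j_t=Z\dE^j_t\delta_{\xi^j}-m_0$, which is centered. For $s\in[s_0,2s_0]$ we define
\[
\Pi^j_s=\int_0^{s_0}w_\theta(t)K\nu^j_{s-t}\,dt,\qquad \Xi^i_s=\frac1{N-1}\sum_{j\ne i}D\Pi^j_s(\xi^i),\qquad h^i_s=-\gamma\,\Xi^i_s\,1_{\{\gamma|\Xi^i_s|\le1\}} .
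\]
For the other values of $s$ we set $h^i_s=0$. Then $b^i=\beta+h^i$ is a strategy, by the choice of $R$. The process $\Xi^i$ is $\cC$-measurable and independent of $\chi^i$.

\emph{Step 1: moments of $\Xi^i$.} We claim that, for $j\ne i$ and $t\le T$,
\begin{equation}\label{eq:mom}
\E|\Xi^i_s|^2+\E|\Xi^i_s|^4\le Cr,\qquad \E\big[|\Xi^i_s|\Theta^j_t\big]\le C .
\end{equation}
We have $\|\Pi^j_s\|_k\le C(1+\omega^j)$, where $\omega^j=\int_0^{s_0}w_\theta(t)\dE^j_{s-t}dt$. Since $\alpha<1/2$ and $\theta\ge\delta_N$,
\[
\sup_{t'\in\R}\int_0^Tw_\theta(t)|t-t'|^{\alpha-1}dt\le C\theta^{2\alpha-1}\le CN .
\]
To see this, bound $w_\theta$ by $\theta^{\alpha-1}$ where $|t-t'|\le\theta$, and use the Cauchy-Schwarz inequality elsewhere. With Lemma \ref{lem:clock}(ii), (iv) and \eqref{eq:triple}, it follows that
\[
\E\omega^j\le C,\qquad\E(\omega^j)^2\le CI,\qquad \E(\omega^j)^4\le CN^2I,\qquad \E[\omega^j\Theta^j_t]\le CN .
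\]
Given $\xi^i$, the summands of $\Xi^i_s$ are independent and centered. Thus $\E|\Xi^i_s|^2\le Cr$ and $\E|\Xi^i_s|^4\le C(r^2+I/N)\le Cr$. The last bound in \eqref{eq:mom} follows from $|\Xi^i_s|\le C+CN^{-1}\sum_{l\ne i}\omega^l$. As consequences of \eqref{eq:mom},
\begin{equation}\label{eq:h}
\E|h^i_s|^2\le C\gamma^2r,\qquad \E|h^i_s+\gamma\Xi^i_s|^2\le\gamma^4\E|\Xi^i_s|^4\le C\gamma^4r .
\end{equation}
So the fourth term on the right side of \eqref{eq:fund} is at most $Cs_0\gamma^2r$. We write the last term of \eqref{eq:fund} as $\cS_1+\cS_2$, where $\cS_1$ contains the $A^j$ and $\cS_2$ contains the $M^j$.

\emph{Step 2: the reaction of the other players.} We claim that for every $\lambda'>0$,
\begin{equation}\label{eq:S1}
|\cS_1|\le\lambda'r+C_{\lambda'}\cD .
\end{equation}
As in \eqref{eq:near}, the terms containing a near part contribute at most $C\delta^\alpha$. In the product of the far parts we first integrate in $t$, using
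\[
\int_{s\vee s'}^Tw_{\ep+\delta}(t-s)\,w_{\ep+\delta}(t-s')\,dt\le Cw_{\ep+\delta}(|s-s'|).
\]
Then, for $\varsigma\in(0,1)$, we use $\zeta^i_T|h^i_s||g^j_{s'}|\le\varsigma(\zeta^i_T)^2|h^i_s|^2+\varsigma^{-1}|g^j_{s'}|^2$. We obtain
\[
|\cS_1|\le C\delta^\alpha+C\Av_i\E\int_0^T\big(\varsigma(\zeta^i_T)^2|h^i_s|^2+\varsigma^{-1}|g^i_s|^2\big)U^i_s\,dE^i_s,
\]
where
\[
U^i_s=\frac1{N-1}\sum_{j\ne i}\int_0^Tw_{\ep+\delta}(|s-s'|)\,dE^j_{s'} .
\]
This variable is independent of $\chi^i$. Its mean is at most a constant $C_0$ and, by \eqref{eq:triple}, its variance is at most $Cq_\delta$. Hence $\E[U^i_s1_{\{U^i_s>B\}}]\le Cq_\delta/B$ for $B\ge2C_0$. We split the term with $h^i$ according to whether $U^i_s\le2C_0$, and the term with $g^i$ according to whether $U^i_s\le B$. Using $|h^i|\le1$, $|g^i|\le2R$, \eqref{eq:zeta} and \eqref{eq:h}, we get
\[
|\cS_1|\le C\delta^\alpha+C\varsigma(r+q_\delta)+C\varsigma^{-1}(B\cD+q_\delta/B).
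\]
We choose $\delta$ by Lemma \ref{lem:cut} with a small $\lambda$, then $\varsigma$ small, then $B$ large. This proves \eqref{eq:S1}.

\emph{Step 3: the gain.} We make a new choice of $\delta$, given by Lemma \ref{lem:cut} with a parameter $\lambda_1$. Fix $i$. In this step $\E$ stands for $\E^{\Q^i}$, and a bar denotes the average over $j\ne i$. By Lemma \ref{lem:dec} applied to $(b^i,a^{-i})$, $M^j_t$ is of type $j$ under $\Q^i$. The contribution of player $i$ to $\cS_2$ is $\int_{s_0}^{2s_0}G(s)\,ds$, where
\[
G(s)=Z\,\E\Big[\dE^i_s\,h^i_s\cdot\int_s^TDP_{s,t}K\bar M_t(X^i_s)\,dt\Big].
\]
By the last bound in \eqref{eq:mom}, the times $t<s+\delta$ contribute at most $C\gamma\delta^\alpha$ to $G(s)$. For the other times we set
\[
\Phi^j=\int_{(s+\delta)\wedge T}^TP_{s,t}KM^j_t\,dt,\qquad \Psi^j=\int_{(s+\delta)\wedge T}^T\rho(t-s)K\nu^j_t\,dt .
\]
Both are of type $j$. By Lemma \ref{lem:force} and its proof, $\E[\dE^i_s(\|\bar\Phi\|_k^2+\|\bar\Psi\|_k^2)]\le Cq_\delta$. We write
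\begin{equation}\label{eq:four}
\begin{aligned}
h^i_s\cdot D\bar\Phi(X^i_s)={}&-\gamma\,\Xi^i_s\cdot D\bar\Psi(\xi^i)+(h^i_s+\gamma\Xi^i_s)\cdot D\bar\Psi(\xi^i)\\
&+h^i_s\cdot\big(D\bar\Phi(X^i_s)-D\bar\Phi(\xi^i)\big)+h^i_s\cdot D(\bar\Phi-\bar\Psi)(\xi^i),
\end{aligned}
\end{equation}
and we estimate the contributions of the four terms to $G(s)$.

The first term is $\cC$-measurable, so its contribution can be computed from Lemma \ref{lem:clock}(ii). With $\gamma_1=\int|DKm_0|^2m_0\,dx$, it equals
\[
-\frac\gamma{N-1}\int_0^{s_0}\!\!\int_{\delta\wedge(T-s)}^{T-s}w_\theta(t')\,\rho(t)\,\big(Z\gamma_0\,\rho(t+t')-\gamma_1\big)\,dt\,dt' .
\]
The part of the integral with $\gamma_1$ is bounded. In the other part we keep only the region $\theta<t<s_0$, $t'<t$. There $\rho(t)$ and $\rho(t+t')$ are at least $cw_\theta(t)$, by Lemma \ref{lem:clock}(i). If $\theta\le s_0/2$, this part is therefore at least $c\int_\theta^{s_0}(t+\theta)^{3\alpha-2}dt\ge c_0I-C(s_0)$, where $c_0>0$ depends only on the data. If $\theta>s_0/2$, then $I\le C(s_0)$ and the same lower bound is trivial. So the first term contributes at most $-c_0\gamma r+C(s_0)\gamma/N$.

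The second term contributes at most $C\gamma^2\sqrt{rq_\delta}$, by \eqref{eq:h}.

For the third term, we note that the controls and the torus are bounded. Hence, for every $j$,
\begin{equation}\label{eq:disp}
\E[\dist(X^j_t,\xi^j)^2\,|\,\cC]\le CE^j_t .
\end{equation}
Moreover $\E[\dE^i_sE^i_s]\le Cs_0^\alpha$. Since $H^k\subset C^2$, the Cauchy-Schwarz inequality bounds the contribution by $C\gamma s_0^{\alpha/2}\sqrt{rq_\delta}$.

For the fourth term we claim that
\begin{equation}\label{eq:rest}
\E\big[\dE^i_s\|\Phi^j-\Psi^j\|_k^2\big]\le Cs_0^\alpha I(\ep+\delta)+C(s_0).
\end{equation}
The times $t>3s_0$ contribute at most $C(s_0)\int_0^T\Theta^j_tdt$ to the norm, and this accounts for the last constant. For $t\le3s_0$, we use $M^j_t=Z\dE^j_t\delta_{X^j_t}-m_t-A^j_t$ and Lemma \ref{lem:dec}(i), (ii). They give
\[
\|P_{s,t}KM^j_t-\rho(t-s)K\nu^j_t\|_k\le Cw(t-s)\big(1+\Gamma_t+\Gamma'_t\big),
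\]
where
\[
\Gamma_t=\dE^j_t\big(s_0^\alpha+\dist(X^j_t,\xi^j)\big),\qquad \Gamma'_t=\int_0^tw(t-t'')\,dE^j_{t''}.
\]
By \eqref{eq:triple}, it is enough to prove that for $t,t'\le3s_0$
\begin{equation}\label{eq:two}
1+\E[\dE^i_s\Gamma_t\Gamma_{t'}]+\E[\Gamma'_t\Gamma'_{t'}]\le Cs_0^\alpha|t-t'|^{\alpha-1}.
\end{equation}
For the constant $1$, this holds because $1-\alpha\ge\alpha$. For $\Gamma'$, it follows from Lemma \ref{lem:clock}(ii) and two applications of \eqref{eq:conv} in the Appendix, with $S=3s_0$. For $\Gamma$, Lemma \ref{lem:clock}(ii) gives
\[
\E[\dE^j_t\dE^j_{t'}\dE^j_{t''}]\le C|t-t'|^{\alpha-1}\big(|t''-t|^{\alpha-1}+|t''-t'|^{\alpha-1}\big).
\]
Integrating in $t''$, we get $\E[\dE^j_t\dE^j_{t'}E^j_{3s_0}]\le Cs_0^\alpha|t-t'|^{\alpha-1}$, and we conclude by \eqref{eq:disp}. This proves \eqref{eq:two} and \eqref{eq:rest}. By (O), as in \eqref{eq:orth}, the fourth term contributes at most $C\gamma\sqrt r\,(s_0^\alpha q_\delta+C(s_0)/N)^{1/2}$.

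Collecting these estimates, for $I\ge1$ we obtain
\begin{equation}\label{eq:S2}
\cS_2\le s_0\gamma r\Big(-c_0+C\lambda_1+C_{\lambda_1}\big(\gamma+s_0^{\alpha/2}\big)+C(s_0)I^{-1/2}\Big).
\end{equation}

\emph{Step 4: conclusion.} We fix $\lambda_1$ small, then $\gamma$ and $s_0$ small, then $I_0$ large. By \eqref{eq:S2}, this can be done so that $\cS_2+Cs_0\gamma^2r\le-c_1r$ for $I\ge I_0$, where $c_1=c_0s_0\gamma/2$. Then \eqref{eq:fund} and \eqref{eq:S1} give
\[
c_1r\le Z\eta+(C\lambda+\lambda')r+C_\lambda\sqrt{r\cD}+C_{\lambda'}\cD .
\]
The parameters $\lambda$ and $\lambda'$ are still free. We choose them so that $C\lambda+\lambda'\le c_1/2$, and Young's inequality yields $r\le C(\eta+\cD)$.
\end{proof}

\begin{corollary}
Assume (H1), (H2), (F2), (F3) and \eqref{eq:nondeg}. If $N$ is large enough and $\ep\le N^{-3}$, every Nash equilibrium of game (B) satisfies \eqref{eq:rates}.
\end{corollary}
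\begin{proof}
If $\alpha>1/3$, then $\ep^{2\alpha}\le N^{-2}$ and Theorem \ref{thm:B} applies. If $\alpha\le1/3$, then $\ep\le\delta_N$. Hence $r$ has the order stated in \eqref{eq:rates}, $Nr\to\infty$, and $\ep^{2\alpha}\le Cr^2$. Theorems \ref{thm:B} and \ref{thm:lower} give $\cD\asymp r$, and \eqref{eq:D0} gives $\cD_0\asymp r$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} also applies to the profile $a^i_t=\beta^\ep(t,X^i_t)$, for which $\cD=0$. Under its assumptions, the best possible gain from a deviation against this profile is therefore exactly of order $r$, by Theorem \ref{thm:B}(ii).
\end{remark}

\section{Discussion}
Under the assumptions of Section \ref{sec:game}, system \eqref{eq:mfg} is the limit of a game. The function $u$ is the value of a mobile player and $m$ is the density of the mobile players. The term $t^{-\alpha}m_0/\Gamma(1-\alpha)$ contained in the Caputo derivative is the flux of the players who leave their initial traps. This interpretation remains valid when the drift depends on time, because $m$ is not the law of the whole population.

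The bound on the controls is used in \eqref{eq:zeta} and in the treatment of short time lags. With unbounded controls, players could move far during a brief encounter, and we do not know whether Theorem \ref{thm:B} survives for $\alpha\le1/3$. Our proofs also use the diffusion and the smoothness of the coupling, so they do not cover the first order and local examples computed in \cite{cdt}. For $\alpha>1/3$ we have proved only the upper bound. Finally, it would be natural to apply the same method to the systems of \cite{cdm,tc}, in which the coupling involves the whole population.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:clock}]
Under $\E^\circ$, the inverse of $E$ is a subordinator with drift $\kappa$ and L\'evy density $n$. Its Laplace exponent is
\[
\phi_\ep(z)=\kappa z+\int_0^\infty(1-e^{-z\tau})n(\tau)\,d\tau=z^2\int_0^\infty e^{-zt}\Lambda(t)\,dt .
\]
For $\lambda\ge0$ let $\rho^\lambda(t)=\E^\circ[\dE_te^{-\lambda E_t}]$. Changing the variable from $t$ to $E_t$, we see that its Laplace transform is $1/(\phi_\ep+\lambda)$. Since $n$ is completely monotone, $\phi_\ep+\lambda$ is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function \cite[Theorem 7.3]{ssv}. It follows that $\rho^\lambda$ is completely monotone, and in particular nonincreasing.

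(i) Taking Laplace transforms gives $\kappa\rho+\Lambda'*\rho=1$. Since $\rho$ is nonincreasing, $\rho\le1/\Lambda\le Cw$. By scaling, $\rho_\ep(t)=\ep^{\alpha-1}\rho_1(t/\ep)$. For $z\notin(-\infty,0]$ we have
\[
\phi_1(z)=z^\alpha e^z\Big(1-\frac{z^{2-\alpha}}{\Gamma(2-\alpha)}\int_0^1e^{-zs}s^{1-\alpha}ds\Big).
\]
In the sector $|\arg z|\le3\pi/4$, the Stieltjes function $1/\phi_1$ is bounded away from the origin. Therefore $|1/\phi_1(z)-z^{-\alpha}|\le C|z|^{1-\alpha}$ in the whole sector. Inverting the Laplace transform along its boundary, we get $|\rho_1(t)-\rho_0(t)|\le Ct^{\alpha-2}$. Hence $\rho_1-\rho_0\in L^1(0,\infty)$ and, by monotonicity, $\rho_1(t)\ge c(1+t)^{\alpha-1}$. Scaling gives the remaining assertions.

(ii) Conditioning on $\sigma_0$, we get $Z\,\E\dE_t=\kappa\rho(t)+\Lambda'*\rho(t)=1$. The mobile periods are exponential, so the clock starts afresh at any time at which the player is mobile. This gives the product formula.

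(iii) Expanding the exponential, we find
\[
\varrho(t):=\E^\circ[\dE_te^{\lambda E_t}]=\sum_{j\ge0}\lambda^j\rho^{*(j+1)}(t).
\]
Since $\rho\le C\rho_0$, the Mittag-Leffler series gives $\varrho(t)\le C_\lambda t^{\alpha-1}$. This proves the first bound for $t\ge\ep$. For $t\le\ep$ it follows from $E_t\le\ep/\kappa\le C$. Differentiating in $\lambda$, we get $\E^\circ[\dE_tE_te^{\lambda E_t}]=\varrho*\varrho(t)\le C_\lambda t^\alpha w(t)$.

(iv) The same expansion shows that
\[
Z\,\E[\dE_te^{\lambda E_t}]=\E^\circ e^{\lambda E_t}=1+\lambda\int_0^t\varrho\le C_\lambda .
\]
By the renewal property, $\E[e^{\lambda E_T}\dE_t]\le C_\lambda$ and $\E[e^{\lambda E_T}\dE_t\dE_{t'}]\le C_\lambda|t-t'|^{\alpha-1}$. Also $\E e^{\lambda E_T}\le C_\lambda$. For $t,t'\in[0,S]$, one of $|t-s|$ and $|s-t'|$ is at least $|t-t'|/2$. Therefore
\begin{equation}\label{eq:conv}
\int_0^S|t-s|^{\alpha-1}|s-t'|^{\alpha-1}ds\le CS^\alpha|t-t'|^{\alpha-1}.
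\end{equation}
The first two bounds in (iv) follow. The third one follows from $\dE_t^2=\dE_t/\kappa$ and the Cauchy-Schwarz inequality.

(v) On the eigenspace of $-\Delta$ with eigenvalue $\lambda$, the operator $S(t)$ is multiplication by $\rho^\lambda(t)$. The Laplace transform of $\rho^\lambda$ shows that $v=\rho*(-\lambda v+g)$ implies $v=\rho^\lambda*g$. Finally, since $\rho^\lambda$ is nonincreasing,
\[
t\rho^\lambda(t)\le\int_0^t\rho^\lambda\le\min\{\lambda^{-1},Ct^\alpha\}.
\]
Hence $(1+\lambda)^{1/2}\rho^\lambda(t)\le Ct^{\alpha/2-1}$.
\end{proof}

\end{document}
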